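# Sharp smoothing analysis of multigrid methods for elliptic optimal control problems with arbitrary active sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we analyze multigrid relaxation for the five-point discretization of elliptic optimal control problems on the unit square, with any coarsening ratio $q\ge2$. For the unconstrained problem, He and Liu bounded the smoothing factor of mass-based Braess–Sarazin relaxation (BSR) by $1/3$, $17/47$ and $0.542$ for $q=2,3,4$, and left its optimal damping parameter open. First, we determine this parameter and the optimal smoothing factor for every regularization parameter $\alpha$ and mesh size $h$. Optimally damped BSR always has a smaller smoothing factor than optimally damped collective Jacobi relaxation (CJR). Second, we treat the semi-smooth Newton systems of the constrained problem, using the one-sweep smoothing factor defined by ideal coarse-grid correction. We prove that the three bounds hold for every active set, $\alpha$ and $h$, and are sharp in the worst case. They also hold for a collective scheme that needs no elliptic solve. With a known nine-point stencil, the bound for $q=2$ drops to $0.1596$. Third, for $q=2$, one sweep, a Galerkin coarse operator and sufficiently small $h^2/\sqrt\alpha$, the numbers $1/3$ and $0.1596$ bound the actual two-grid convergence factors up to $O(h^2/\sqrt\alpha)$, uniformly in the active set.

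**Key words.** multigrid, local Fourier analysis, smoothing factor, Braess–Sarazin relaxation, active set, semi-smooth Newton method

## 1. Introduction

Optimal control of partial differential equations leads to large coupled systems for a state and an adjoint state. Multigrid is a natural solver for these systems, and its speed depends largely on the relaxation scheme and its damping. We study this dependence for the sparse control problem [17]

$$
\min_{u_0\le u\le u_1}\ \frac12\|y-g\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)},\qquad -\Delta y=f+u\ \text{ in }\Omega,\quad y|_{\partial\Omega}=0, \tag{1.1}
$$

where $\Omega=(0,1)^2$, $\alpha>0$, $\beta\ge0$ and $u_0<0<u_1$. Each step of the semi-smooth Newton (SSN) method for (1.1) requires a linear solve. The matrix depends on the current *active set*, which consists of the points where the control is held at a bound or at zero.

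Multigrid for the unconstrained problem is well developed. In [3], two-grid factors were estimated by local Fourier analysis (LFA), and convergence proofs can be found in [6, 15, 18]. The unconstrained system is equivalent to a complex-shifted Laplacian, for which optimal complex relaxation parameters were studied in [14] and a Vanka smoother with factor about $0.28$ in [11]. For the scalar Laplacian and $q=2$, He, Liu and Wang [12] found the best symmetric nine-point approximate inverse, with factor $0.1595\ldots$, and suggested using it for control problems.

Less is known in the presence of an active set. Multigrid schemes were developed in [2, 8], and the experiments in [8] show rates comparable to those for the underlying elliptic equation. Preconditioners with estimates independent of the active set or control domain, but dependent on $\alpha$, were analyzed in [7, 9]. LFA extends to periodic coefficients [1], but an active set need not be periodic.

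Our starting point is the work of He and Liu [10] on the unconstrained system. They found the optimal damping of CJR for $q=2,3,4$. They also introduced a mass-based BSR scheme and proved [10, Theorem 3.11] that, with fixed damping parameters, its smoothing factor is below

$$
\frac13,\qquad \frac{17}{47},\qquad \frac{7+3\sqrt2}{25-3\sqrt2}\approx0.542\qquad(q=2,3,4). \tag{1.2}
$$

This beats CJR when $\alpha\ge ch^4$. They left the optimal BSR parameter as an open problem. For constrained problems they gave experiments and the heuristic that an active point behaves like $\alpha=\infty$.

In this work, we strengthen their theorem in three ways.

1. **Exact optimum.** For the unconstrained system, Theorem 3.2 gives the optimal BSR parameter and smoothing factor for all $\alpha$, $h$ and $q\ge2$. Corollary 3.3 removes the condition $\alpha\ge ch^4$ from the comparison with CJR.
2. **Arbitrary active sets.** Theorems 3.4 and 3.5 bound the one-sweep smoothing factors of BSR and of collective relaxation, with exact block solves, for every active set, $\alpha$ and $h$. The numbers (1.2) are the exact worst-case values. For $q=2$, the stencil of [12] lowers this value to $0.1595\ldots$. With that stencil, a scheme with no inner solve stays below $1/3$ when $\alpha\ge2h^4$ (Theorem 3.7).
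3. **Actual convergence.** Suppose the coarse operators are Galerkin and $H^2/\sqrt\alpha$ is sufficiently small, where $H$ is the coarsest mesh size. For the collective and explicit schemes, Theorem 4.2 shows that two-grid methods and symmetric V-cycles have at most the Poisson convergence factor plus $O(H^2/\sqrt\alpha)$, uniformly in the active set. It also gives a two-grid bound for BSR.

The paper is organized as follows. Section 2 recalls the SSN systems. Section 3 contains the smoothing analysis and Section 4 the convergence analysis. Section 5 evaluates the formulas, and Section 6 concludes. Appendix A describes the implementation.

## 2. Optimality system and semi-smooth Newton Jacobian

After elimination of the control, the optimality conditions of (1.1) are [17]

$$
-\Delta y-\Phi(p)=f,\qquad -\Delta p+y=g,\qquad y=p=0\ \text{ on }\partial\Omega.
$$

Here $\Phi(p)$ is the pointwise projection of $\operatorname{sign}(p)\max(|p|-\beta,0)/\alpha$ onto $[u_0,u_1]$. Its generalized derivative takes the values $0$ and $1/\alpha$.

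Let $L$ be the five-point negative Laplacian with $h=1/N$. Every SSN Jacobian has the form

$$
A=\begin{bmatrix}L&-T\\ I&L\end{bmatrix},\qquad T=\mathfrak D/\alpha, \tag{2.1}
$$

where $\mathfrak D$ is diagonal, with entry $0$ on the active set and $1$ elsewhere. The unconstrained problem has $\mathfrak D=I$. We make no assumption on $\mathfrak D$. The proofs in Sections 3.3, 3.4 and 4 use only that $T$ is real symmetric with $0\le T\le I/\alpha$.

We use the Euclidean inner product and norm, write $\|w\|_X^2=\langle Xw,w\rangle$, and denote the spectral radius by $\rho$. A scalar matrix applied to a pair $(y,p)$ acts on both components.

## 3. Smoothing analysis of Braess–Sarazin and collective relaxation

Let $M$ approximate $L^{-1}$ and put $C=M^{-1}$. We consider the error operator $S=I-\omega B^{-1}A$, with $\omega>0$ and $B$ one of

$$
B_m=\begin{bmatrix}C&-T\\ I&L\end{bmatrix},\qquad
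B_c=\begin{bmatrix}C&-T\\ I&C\end{bmatrix},\qquad
B_e=\begin{bmatrix}C&0\\ I&C\end{bmatrix}.
$$

We call these the *BSR*, *collective* and *explicit* schemes. CJR is the collective scheme with $M=h^2I/4$.

### 3.1. Local Fourier analysis

The eigenvectors of $L$ are the sine modes with frequencies $\theta=\pi h(k_1,k_2)$, $1\le k_i<N$. Put

$$
\xi=\sin^2(\theta_1/2),\qquad \eta=\sin^2(\theta_2/2),\qquad \delta=1-\cos(\pi/q),\qquad \gamma=\frac{h^2}{4\sqrt\alpha}.
$$

The symbol of $L$ is $a=4(\xi+\eta)/h^2$. The high frequencies form the set

$$
\Theta_q=\{\theta\in[0,\pi]^2:\max_i\theta_i\ge\pi/q\}=\{\max(\xi,\eta)\ge\delta/2\}.
$$

Throughout, $M$ is $h^2$ times a fixed $3\times3$ stencil that is even in each direction and has symbol $\widetilde M>0$. Then $M$ is positive definite and diagonal in the sine basis. We set

$$
Z=I-ML,\qquad \mu_\Delta(\omega)=\max_{\Theta_q}|1-\omega\widetilde Ma|.
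$$

Thus $\mu_\Delta$ is the smoothing factor for the scalar Laplacian. Our main examples are

$$
Q=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix},\qquad
M_*=\frac{(1-\mu_*)h^2}{128}\begin{bmatrix}3&10&3\\10&44&10\\3&10&3\end{bmatrix},\qquad
\mu_*=\frac{9+8\sqrt{10}}{215}<0.1596.
$$

Their symbols satisfy

$$
\widetilde Q=\frac{h^2}{9}(3-2\xi)(3-2\eta),\qquad \widetilde M_*a=(1-\mu_*)\Upsilon,\qquad \Upsilon=(\xi+\eta)\Big(3-2\xi-2\eta+\frac32\xi\eta\Big).
$$

The matrix $M_*$ is the smoother of [12] with its optimal damping absorbed. In this scaling, [12, Theorem 3.1] says that

$$
\text{the range of }\widetilde M_*a\text{ over }\Theta_2\text{ is }[1-\mu_*,1+\mu_*]. \tag{3.1}
$$

For $\mathfrak D=I$, the operator $S$ has a $2\times2$ symbol $\widetilde S$. As in [10], we put $\mu_{\rm loc}(\omega)=\max_{\Theta_q}\rho(\widetilde S)$ and $\mu_{\rm opt}=\min_\omega\mu_{\rm loc}(\omega)$. For general $\mathfrak D$ there is no symbol. We then use the standard definition for smoothers that mix Fourier modes, based on ideal coarse-grid correction [19, Chapter 4].

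**Definition 3.1.** Let $\Pi$ be the orthogonal projector onto the sine modes with $\theta\in\Theta_q$. The one-sweep smoothing factor of $S$ is $\mu_h(T)=\rho(\Pi S)$.

For $\mathfrak D=I$, this is the maximum of $\rho(\widetilde S)$ over the high frequencies of the grid. We write $X_\Pi$ for the restriction of $\Pi X$ to the range of $\Pi$, so that $\mu_h=\rho(S_\Pi)$. The matrices $L,M,C,Z$ commute with $\Pi$, but in general $T$ does not.

### 3.2. The mass-based BSR scheme without constraints

Let $\mathfrak D=I$ and $M=Q$. Expanding $\det(\widetilde A-\lambda\widetilde B_m)$ gives the eigenvalues $\lambda_1=1$ and $\lambda_2=(1+\alpha a^2)/(1+\alpha a/\widetilde Q)$, as in [10]. Put

$$
\zeta=\frac{h^4}{4\alpha}=4\gamma^2,\qquad t=2(\xi+\eta),\qquad \psi=\frac{9t}{2(9-3t+4\xi\eta)}.
$$

Then $t^2/\psi=\widetilde Qa$, and

$$
\lambda_2=\frac{\zeta+t^2}{\zeta+\psi},\qquad \lambda_2-1=\frac{t^2/\psi-1}{1+\zeta/\psi}. \tag{3.2}
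$$

**Theorem 3.2.** *Let $q\ge2$ and $\alpha,h>0$. Let $t_+\in(2,3)$ and $t_0\in(0,1)$ be the unique roots, in these intervals, of*

$$
27t^2(t-2)=\zeta\big(t(6-t)^3-9(6+t)\big)\qquad\text{and}\qquad 3t^2(3-2t)=\zeta\big(9-4t(3-t)^2\big),
$$

*respectively. Put $t_-=\max(\delta,t_0)$ and*

$$
\lambda_+=\frac{t_+(6-t_+)^3}{9(6+t_+)},\qquad
\lambda_-=\min\left\{\frac{\zeta+16}{\zeta+18},\ \frac{\zeta+t_-^2}{\zeta+3t_-/(6-2t_-)}\right\}.
$$

*Then the unconstrained mass-based BSR scheme has $\mu_{\rm loc}(\omega)=\max\{|1-\omega\lambda_-|,|1-\omega\lambda_+|\}$. Hence*

$$
\omega_{\rm opt}=\frac{2}{\lambda_++\lambda_-},\qquad \mu_{\rm opt,BSR}=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}.
$$

*Proof.* For fixed $t$, the eigenvalue $\lambda_2$ increases with $\xi\eta$. It is therefore largest on the diagonal $\xi=\eta$. Up to symmetry, it is smallest on the edge $\eta=0$ if $t\le2$, and on the edge $\xi=1$ if $t\ge2$. All high frequencies have $t\ge\delta$, and the edge points with $t\ge\delta$ are high. Three curves remain to be examined.

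1. *The diagonal.* Here $\psi=18t/(6-t)^2$, and $t^2/\psi=t(6-t)^2/18$ has its maximum $16/9$ at $t=2$. Since $\psi$ increases, (3.2) gives $\lambda_2(t)\le\lambda_2(2)$ for $t\le2$.

   On $[2,4]$, the derivative of $\lambda_2$ has the sign of
   $$
   \zeta\chi(t)-27t^2(t-2),\qquad \chi(t)=t(6-t)^3-9(6+t).
   $$
   This expression is strictly decreasing, because $\chi'=(6-t)^2(6-4t)-9<0$. As $\chi(2)=56$ and $\chi(3)=0$, it has exactly one zero $t_+$, which lies in $(2,3)$. At this maximizer, $\lambda_2=2t/\psi'=\lambda_+>1$. The point $\xi=\eta=t_+/4>1/2$ is high for every $q\ge2$.

2. *The edge $\xi=1$, $2\le t\le4$.* Here $\psi=9t/(10-2t)\le18$ and $t^2/\psi=2t(5-t)/9\ge8/9$, with equality in both at $t=4$. By (3.2), the minimum of $\lambda_2$ is $(\zeta+16)/(\zeta+18)<1$.

3. *The edge $\eta=0$, $\delta\le t\le2$.* Here $\psi=3t/(6-2t)$ and $t^2/\psi=2t(3-t)/3$. So $\lambda_2>1$ on $[1,2]$, and this interval does not affect the overall minimum. On $[0,1]$, the derivative of $\lambda_2$ has the sign of
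   $$
   3t^2(3-2t)+\zeta\big(4t(3-t)^2-9\big).
   $$
   This expression increases strictly from $-9\zeta$ to $3+7\zeta$. The minimum over $[\delta,1]$ is thus attained at $t_-$.

The extreme values of $\lambda_2$ over $\Theta_q$ are therefore $\lambda_-$ and $\lambda_+$. The other eigenvalue $\lambda_1=1$ lies between them. Balancing $1-\omega\lambda_-=\omega\lambda_+-1$ gives the optimum. ∎

We comment on the two limits. The same three curves show that the range of $\widetilde Qa$ over $\Theta_q$ is

$$
[\lambda_q,16/9],\qquad \lambda_q=\min\{8/9,\ 2\delta(3-\delta)/3\}. \tag{3.3}
$$

As $\zeta\to0$, the interval $[\lambda_-,\lambda_+]$ tends to (3.3), and we recover (1.2).

As $\zeta\to\infty$, we have $t_+\to3$ and $\zeta(\lambda_+-1)\to3$. Also $\zeta(1-\lambda_-)\to2$, because $\psi-t^2\le3/4$ on the third curve when $t\le1$. Hence

$$
\omega_{\rm opt}\to1,\qquad \mu_{\rm opt,BSR}\sim\frac{5}{2\zeta}=\frac{10\alpha}{h^4}.
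$$

In contrast, a fixed $\omega<1$ can never give a factor below $1-\omega$.

**Corollary 3.3.** *For the unconstrained system, $\mu_{\rm opt,BSR}<\mu_{\rm opt,CJR}$ for all $q\ge2$ and $\alpha,h>0$.*

*Proof.* The eigenvalues of the CJR symbol have squared modulus

$$
\frac{(1-\omega t/2)^2+(1-\omega)^2\gamma^2}{1+\gamma^2},\qquad t\in[\delta,4];
$$

see [10, Section 3.2]. Therefore

$$
\sqrt{1+\gamma^2}\,\mu_{\rm opt,CJR}\ge\frac{4-\delta}{4+\delta}\ge\frac35. \tag{3.4}
$$

Put $X=\lambda_+-1$ and $Y=1-\lambda_-$. Then $\mu_{\rm opt,BSR}=(X+Y)/(2+X-Y)$, which increases in $X$ and in $Y<1$.

On the diagonal, $(t^2-\psi)'=2\chi/(6-t)^3\ge0$ for $2\le t\le3$. So $t^2-\psi\le3$ there. Together with $t^2/\psi\le16/9$, this gives

$$
\frac1X=\frac{\zeta+\psi}{t_+^2-\psi}\ge\frac{4\gamma^2}{3}+\frac97,\qquad\text{hence}\qquad X\le\bar X:=\frac{7}{9(1+\gamma^2)}.
$$

There are two cases for $Y$.

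If $Y=2/(\zeta+18)=1/(9+2\gamma^2)$, then $Y\le\bar X$ and $\mu_{\rm opt,BSR}\le(\bar X+Y)/2$. Since $9+2\gamma^2\ge7\sqrt{1+\gamma^2}$, we obtain

$$
\sqrt{1+\gamma^2}\,\mu_{\rm opt,BSR}\le\frac7{18}+\frac1{14}<\frac35.
$$

Otherwise, $\lambda_-$ is attained on $\eta=0$ with $\delta\le t\le1$. There $\psi\le3/4$ and $t^2/\psi\ge\lambda_0:=2\delta(3-\delta)/3$. By (3.2), $\lambda_0<1$ and $Y\le(1-\lambda_0)/(1+\gamma^2)$. Consequently,

$$
\mu_{\rm opt,BSR}\le\frac{16/9-\lambda_0}{16/9+\lambda_0+2\gamma^2}
\le\frac{16/9-\lambda_0}{16/9+\lambda_0}\cdot\frac1{1+\gamma^2/2}
<\frac{4-\delta}{4+\delta}\cdot\frac1{\sqrt{1+\gamma^2}},
$$

where the last step uses $9\lambda_0/16>\delta/4$. In both cases, (3.4) completes the proof. ∎

### 3.3. The BSR scheme with an arbitrary active set

As in the work of Braess and Sarazin [4], an undamped sweep satisfies one block equation exactly, and the iteration becomes symmetric. We show that the active set enters this symmetric problem monotonically, even after projection onto the high frequencies. Write

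$$
\bar\mu(\omega)=\max\{|1-\omega|,\ \mu_\Delta(\omega)\}.
$$

**Theorem 3.4.** *For the BSR scheme, $0\le T_1\le T_2$ implies $\mu_h(T_2)\le\mu_h(T_1)$. In particular, for every $\alpha$, $h$, $q$ and active set,*

$$
\mu_h(I/\alpha)\le\mu_h(\mathfrak D/\alpha)\le\mu_h(0)\le\bar\mu(\omega).
$$

*Moreover, the number of eigenvalues of $S$ with modulus greater than $\bar\mu(\omega)$ is at most the number of low-frequency sine modes.*

*Proof.* Write $S=(1-\omega)I+\omega S_1$, where $S_1=B_m^{-1}(B_m-A)$. The matrix $F=CL$ is symmetric positive definite, since $C$ and $L$ commute. With $G=(F+T)^{-1}$, substitution gives

$$
S_1(y,p)=(LGCZy,\ -GCZy).
$$

Thus $(S_1)_\Pi$ is block triangular with diagonal blocks $LG_\Pi CZ$ and $0$. The first block is similar to $G_\Pi FZ$. Its eigenvalues are real, and the extreme ones are the extreme values of

$$
\frac{\langle FZw,w\rangle}{\langle (G_\Pi)^{-1}w,w\rangle},\qquad 0\ne w\in\operatorname{range}\Pi. \tag{3.5}
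$$

Let $\Sigma(T)$ be the smallest interval containing $0$ and all values of (3.5). Its endpoints are eigenvalues of $(S_1)_\Pi$. By convexity,

$$
\mu_h(T)=\max_{\sigma\in\Sigma(T)}|1-\omega+\omega\sigma|.
$$

When $T$ increases, $G_\Pi$ decreases and $(G_\Pi)^{-1}$ increases. Each quotient (3.5) then moves towards $0$, so $\Sigma(T_2)\subset\Sigma(T_1)$. For $T=0$, the quotients are convex combinations of high-frequency values of $1-\widetilde Ma$. This gives $\mu_h(0)\le\bar\mu(\omega)$.

For the last claim, let $[\sigma_-,\sigma_+]=\{\sigma\in\mathbb R:|1-\omega+\omega\sigma|\le\bar\mu(\omega)\}$. This interval contains $0$. The nonzero eigenvalues of $S_1$ are those of $GFZ$. By Sylvester's law of inertia, the number exceeding $\sigma_+$ equals the number of positive eigenvalues of $FZ-\sigma_+(F+T)$. Since $\sigma_+T\ge0$, this is at most the number of sine modes with $1-\widetilde Ma>\sigma_+$.

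Likewise, the number below $\sigma_-$ is at most the number of modes with $1-\widetilde Ma<\sigma_-$. These two sets of modes are disjoint and contain no high frequency. ∎

The last claim is relevant to repeated sweeps. For every $\nu$, the spectral radius of $S^\nu$ is at most $\bar\mu^\nu$ on an invariant subspace whose codimension does not exceed the number of low modes.

### 3.4. The collective and explicit schemes

The BSR scheme needs an elliptic solve in every sweep. The collective scheme needs only a system whose condition number is bounded independently of $\alpha$, $h$ and $\mathfrak D$; see Appendix A. Its eigenvalues are complex, so the preceding proof does not apply. We reduce the problem to a quadratic eigenvalue problem instead.

**Theorem 3.5.** *For the collective scheme, $\mu_h(T)\le\bar\mu(\omega)$ for every $\alpha$, $h$, $q$ and active set.*

*Proof.* Again write $S=(1-\omega)I+\omega S_1$. Use the variables $(y,z)$ with $z=Cp$; this change of variables commutes with $\Pi$. Put

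$$
\widehat T=MTM,\qquad W=(I+\widehat T)^{-1}.
$$

The image $(y',z')$ of $(y,z)$ under $S_1$ satisfies $y'-\widehat Tz'=Zy$ and $y'+z'=Zz$. Hence

$$
z'=WZ(z-y),\qquad y'=Zz-z'.
$$

Let $\sigma\ne0$ be an eigenvalue of $(S_1)_\Pi$ with eigenvector $(y,z)$. Then

$$
\sigma z=W_\Pi Z(z-y),\qquad \sigma y=(Z-\sigma)z.
$$

In particular $z\ne0$, and we normalize $\|z\|=1$. Eliminating $y$ gives

$$
\sigma^2(W_\Pi)^{-1}z-2\sigma Zz+Z^2z=0.
$$

Put

$$
s_1=\langle Zz,z\rangle,\qquad s_2=\|Zz\|^2,\qquad \vartheta=\langle(W_\Pi)^{-1}z,z\rangle^{-1}.
$$

Since $0<W_\Pi\le I$, we have $0<\vartheta\le1$. Taking the inner product with $z$ yields

$$
\sigma^2-2\vartheta s_1\sigma+\vartheta s_2=0.
$$

The discriminant is nonpositive, because $s_1^2\le s_2$. Thus $\operatorname{Re}\sigma=\vartheta s_1$ and $|\sigma|^2=\vartheta s_2$. It follows that

$$
\begin{aligned}
|1-\omega+\omega\sigma|^2&=(1-\omega)^2+2\omega(1-\omega)\vartheta s_1+\omega^2\vartheta s_2\\
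&=(1-\vartheta)(1-\omega)^2+\vartheta\,\|(I-\omega ML)z\|^2\ \le\ \bar\mu(\omega)^2.
\end{aligned}
$$

The eigenvalue $\sigma=0$ contributes only $|1-\omega|$. ∎

**Corollary 3.6.** *Fix $\alpha>0$. The supremum of $\mu_h$ over all meshes and all active sets has the following values.*

| Scheme | $M$ | $\omega$ | Supremum |
|---|---|---|---|
| BSR or collective, $q\ge2$ | $Q$ | $18/(16+9\lambda_q)$ | $(16-9\lambda_q)/(16+9\lambda_q)$ |
| CJR, $q\ge2$ | $h^2I/4$ | $4/(4+\delta)$ | $(4-\delta)/(4+\delta)$ |
| BSR or collective, $q=2$ | $M_*$ | $1$ | $\mu_*$ |

*In each row, no other $\omega$ gives a smaller supremum. For $q=2,3,4$, the first row gives exactly the numbers (1.2).*

*Proof.* The range of $\widetilde Ma$ over $\Theta_q$ is (3.3), $[\delta/2,2]$ and (3.1), respectively. Each of these intervals contains $1$, so $\bar\mu=\mu_\Delta$ for every $\omega$. Theorems 3.4 and 3.5 bound the supremum by $\mu_\Delta(\omega)$.

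For $\mathfrak D=0$, the matrix $S$ is block triangular with $I-\omega ML$ as a diagonal block. The grid frequencies become dense as $h\to0$, so the supremum equals $\mu_\Delta(\omega)$. Minimizing over $\omega$ gives the table. ∎

The explicit scheme has no inner solve at all. We absorb its damping into $M$.

**Theorem 3.7.** *Let $\omega=1$, $\mu=\mu_\Delta(1)$ and $m=\alpha^{-1/2}\max_{\Theta_q}\widetilde M$. For every $\alpha$, $h$, $q$ and active set, the explicit scheme satisfies*

$$
\mu_h(T)\le\frac14\Big(m+\sqrt{m^2+4\mu}\Big)^2.
$$

*For $q=2$ and $M=M_*$, the bound is $\mu_*+O(\gamma)$ as $\gamma\to0$, and it is less than $1/3$ whenever $\alpha\ge2h^4$.*

*Proof.* In the variables of the preceding proof, a sweep reads $y'=Zy+\widehat Tz$ and $z'=Zz-y'$. An eigenvector of $S_\Pi$ with eigenvalue $\sigma\ne0$ satisfies

$$
(\sigma-Z)y=\widehat T_\Pi z,\qquad \sigma y=(Z-\sigma)z.
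$$

So $z\ne0$ and $(\sigma-Z)^2z+\sigma\widehat T_\Pi z=0$. Normalize $\|z\|=1$ and put $\tau=\langle TMz,Mz\rangle\in[0,m^2]$. Then

$$
\sigma^2-(2s_1-\tau)\sigma+s_2=0.
$$

If $\sigma$ is not real, then $|\sigma|^2=s_2\le\mu^2$. If $\sigma$ is real and $|\sigma|>\mu$, then

$$
(|\sigma|-\mu)^2\le\|(\sigma-Z)z\|^2=-\sigma\tau\le|\sigma|m^2.
$$

Solving for $\sqrt{|\sigma|}$ proves the bound.

The symbol $\widetilde M_*$ decreases in $\xi$ and $\eta$, so its maximum over $\Theta_2$ is attained at $(1/2,0)$. This gives $m=2(1-\mu_*)\gamma$. For $\alpha\ge2h^4$ we have $m<0.2972$, and the bound is below $0.331$. ∎

## 4. Two-grid and V-cycle convergence

We now replace the ideal coarse-grid correction by a real one. Let $h_j=q^{\ell-j}h$ for $0\le j\le\ell$, where $\ell\ge1$. Put $H=h_0$ and assume that $1/H\ge2$ is an integer. Let $P_j$ be bilinear interpolation from mesh $h_j$ to mesh $h$, multiplied by $h/h_j$.

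We use the Galerkin operators $A_j=P_j^TAP_j$, with blocks

$$
L_j=P_j^TLP_j,\qquad T_j=P_j^TTP_j,\qquad I_j=P_j^TP_j.
$$

Each $A_j$ is invertible, because $L_jI_j^{-1}L_j+T_j$ is positive definite.

The matrix $P_j$ is the tensor square of a one-dimensional matrix of norm at most one. The Galerkin product of that matrix with the three-point Laplacian is the three-point Laplacian on mesh $h_j$. Hence $L_j$ is bounded above by the five-point Laplacian on mesh $h_j$. In particular,

$$
\|P_j\|\le1,\qquad \|P_jw\|_L\le\frac{\sqrt8}{h_j}\|w\|,\qquad \|P_j^TLw\|\le\frac{\sqrt8}{h_j}\|w\|_L. \tag{4.1}
$$

Let $M_j$ be the stencil $M$ on mesh $h_j$, and form $B_j$ from $M_j^{-1}$, $T_j$ and $I_j$. A sweep on level $j$ multiplies the error by $I-\omega P_jB_j^{-1}P_j^TA$. The coarsest-grid correction is $\mathcal C=I-P_0A_0^{-1}P_0^TA$. The error operator $E$ of the $V(\nu_1,\nu_2)$-cycle is the product of these maps in the order of the cycle. For $\ell=1$ this is the two-grid method.

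Let $\rho_\Delta$ be the spectral radius of the same cycle for the Poisson equation, with sweeps $I-\omega P_jM_jP_j^TL$. Its coarsest-grid correction is the $L$-orthogonal projector

$$
K=I-G_0L,\qquad G_0=P_0L_0^{-1}P_0^T.
$$

We need a discrete form of a classical estimate for tensor-product splines [16].

**Lemma 4.1.** *For every $w$, we have $\|KL^{-1}w\|_L\le\frac H2\|w\|$ and $\|Kw\|\le\frac H2\|Kw\|_L$.*

*Proof.* Split $L=L^{(1)}+L^{(2)}$ by coordinate direction. Let $J_i$ be linear interpolation from the coarsest nodes in direction $i$. It is an $L^{(i)}$-orthogonal projector, and it commutes with operators acting in the other direction.

The function $(I-J_i)w$ vanishes at the ends of each coarse interval. The smallest Dirichlet eigenvalue on such an interval is $4h^{-2}\sin^2(\pi h/(2H))\ge4/H^2$. Together with $\|(I-J_i)w\|_{L^{(i)}}^2=\langle L^{(i)}w,(I-J_i)w\rangle$, this gives

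$$
\|(I-J_i)w\|\le\tfrac H2\|w\|_{L^{(i)}},\qquad \|(I-J_i)w\|_{L^{(i)}}\le\tfrac H2\|L^{(i)}w\|.
$$

By orthogonality,

$$
\|w-J_1J_2w\|_{L^{(1)}}^2\le\|(I-J_1)w\|_{L^{(1)}}^2+\|(I-J_2)w\|_{L^{(1)}}^2
\le\tfrac{H^2}{4}\Big(\|L^{(1)}w\|^2+\langle L^{(1)}L^{(2)}w,w\rangle\Big).
$$

Adding the same estimate for the other direction gives $\|Kw\|_L\le\|w-J_1J_2w\|_L\le\frac H2\|Lw\|$. This is the first claim. The second follows from the first and $\|Kw\|^2=\langle LKw,KL^{-1}Kw\rangle$. ∎

Comparison with a scalar cycle on a sufficiently fine coarsest grid goes back to [5]; see [3] for optimality systems. The point of the next theorem is that the perturbation is of order $H^2/\sqrt\alpha$ for every active set. The cancellation in its first step is the one used by Hinze [13] for discretization errors.

**Theorem 4.2.** *Assume that $\omega\widetilde Ma\le2$ at all frequencies, and that $\nu_1=\nu_2$ or $\ell=1$. There are constants $c,\varepsilon_0>0$, depending only on $q,\nu_1,\nu_2,\omega$ and the stencil, such that the following holds for every active set whenever $\varepsilon:=H^2/\sqrt\alpha\le\varepsilon_0$.*

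*(i) For the collective and explicit schemes, $\rho(E)\le\rho_\Delta+c\varepsilon$.*

*(ii) For the BSR scheme with $\ell=1$, $\rho(E)\le\max\{\rho_\Delta,|1-\omega|^{\nu_1+\nu_2}\}+c\varepsilon$.*

*Proof.* Put $\kappa=\alpha^{-1/2}$. For pairs $v=(y,p)$, use the norm $\|v\|^2=\|y\|^2+\kappa^2\|p\|^2$, and define $\|v\|_L$ with the same weight. Write

$$
A=L+\mathcal N,\qquad \mathcal Nv=(-Tp,\,y),\qquad [v]^2=\|y\|^2+\|p\|_T^2.
$$

Then $\|\mathcal Nv\|\le\kappa[v]\le\kappa\|v\|$.

Let $\mathcal S$ be the product of all sweeps between two successive coarsest-grid corrections, and let $X$ be its scalar counterpart. Since $\mathcal C=\mathcal CK$, cyclic permutation gives $\rho(E)=\rho(K\mathcal S\mathcal CK)$.

The assumptions make each scalar sweep nonexpansive in $\|\cdot\|_L$ and make $X$ self-adjoint in the $L$-inner product. Hence $\|KXK\|_L=\rho_\Delta$. For (i), it is enough to show that

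$$
\|K\mathcal S\mathcal Cv-KXv\|_L\le c\varepsilon\qquad\text{whenever }v=Kv,\ \ \|v\|_L=1. \tag{4.2}
$$

*Step 1: the coarsest-grid correction.* Let $v_0=\mathcal Cv=(y_0,p_0)$ and $r=\mathcal Nv_0$. From $Kv_0=v$ and $P_0^TAv_0=0$ we obtain $v_0=v-G_0r$, that is,

$$
y_0=y+G_0Tp_0,\qquad p_0=p-G_0y_0.
$$

Take inner products with $y_0$ and $Tp_0$, respectively, and add. The terms containing $G_0$ cancel in the real part. Therefore

$$
[v_0]^2=\operatorname{Re}\big(\langle y,y_0\rangle+\langle p,Tp_0\rangle\big)\le[v]\,[v_0].
$$

Lemma 4.1 now gives

$$
\|r\|\le\kappa[v]\le\kappa H/2,\qquad \|KL^{-1}r\|_L\le\varepsilon/4. \tag{4.3}
$$

Let $v_k$ be the error after the first $k$ sweeps of $\mathcal S$. Define

$$
e_k=v_k+L^{-1}r,\qquad d_k=v_k-v_0=e_k-e_0.
$$

Then

$$
Av_k=Le_k+\mathcal Nd_k,\qquad e_0=v+KL^{-1}r\in\operatorname{range}K. \tag{4.4}
$$

*Step 2: collective or explicit sweeps.* The off-diagonal part of $B_j$ has norm at most $\kappa$, and $\|M_j\|\le ch_j^2$. For small $\varepsilon$, a Neumann series gives

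$$
\|B_j^{-1}\|\le ch_j^2,\qquad \|B_j^{-1}-M_j\|\le c\kappa h_j^4.
$$

Suppose that sweep $k$ is on level $j$, and let $X_k$ be the corresponding scalar sweep. By (4.4),

$$
e_k-e_{k-1}=-\omega P_jB_j^{-1}P_j^T(Le_{k-1}+\mathcal Nd_{k-1}).
$$

Using (4.1), we get

$$
\begin{aligned}
\|e_k-e_{k-1}\|&\le ch_j\|e_{k-1}\|_L+c\kappa h_j^2\|d_{k-1}\|,\\
\|e_k-X_ke_{k-1}\|_L&\le c\kappa h_j^2\|e_{k-1}\|_L+c\kappa h_j\|d_{k-1}\|.
\end{aligned}
$$

Let $\bar e=\max_k\|e_k\|_L$ and $\bar d=\max_k\|d_k\|$. The sums of $h_j$ and $h_j^2$ over all sweeps are at most $cH$ and $cH^2$. Summing the first inequality gives $\bar d\le cH\bar e+c\varepsilon\bar d$. So $\bar d\le cH\bar e$ for small $\varepsilon$.

Since the $X_k$ are nonexpansive, summing the second inequality gives

$$
\|e_k-X_k\cdots X_1e_0\|_L\le c\varepsilon\bar e.
$$

Thus $\bar e\le1+\varepsilon/4+c\varepsilon\bar e$, and $\bar e\le2$ for small $\varepsilon$. The last $e_k$ is therefore within $c\varepsilon$ of $Xv$ in $\|\cdot\|_L$. Finally, $Kv_k=Ke_k-KL^{-1}r$, so (4.3) proves (4.2).

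*Step 3: BSR sweeps.* Now $H=qh$. Denote components by superscripts $y$ and $p$, and put $w=L^{-1}d^y$. Initially $w=0$. A prime denotes the result of an undamped sweep. The two block equations of this sweep become

$$
(e')^y=Ze^y+MT(d')^p,\qquad (e')^p=-w'. \tag{4.5}
$$

Substitute $e^y=e_0^y+Lw$, its primed analogue, and $(d')^p=-w'-e_0^p$. With $F=CL$, we find

$$
(F+T)w'=FZw-Le_0^y-Te_0^p.
$$

Taking the inner product with $w'$ gives

$$
\|w'\|_{F+T}\le\|Z\|\,\|w\|_F+\|M^{1/2}e_0^y\|_L+\kappa\|e_0^p\|\le c\|w\|_{F+T}+ch.
$$

Here $\kappa\|e_0^p\|\le ch$ follows from (4.3), (4.4) and Lemma 4.1.

A damped sweep replaces $w$ by $(1-\omega)w+\omega w'$. The number of sweeps is fixed, so $\|w'\|_{F+T}\le ch$ in every sweep. Since $L=MF\le ch^2F$, we conclude that

$$
\kappa\|w'\|_L\le c\varepsilon,\qquad \|MT(d')^p\|_L\le ch\kappa\big(\|w'\|_T+\kappa\|e_0^p\|\big)\le c\varepsilon.
$$

By (4.5), each damped sweep acts on $e$ as $\operatorname{diag}(I-\omega ML,\,(1-\omega)I)$, up to an error $c\varepsilon$ in $\|\cdot\|_L$. Hence (4.2) holds with $X$ replaced by $\operatorname{diag}(X,(1-\omega)^{\nu_1+\nu_2}I)$. This proves (ii). ∎

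For standard coarsening, we can now turn the smoothing factors into convergence bounds.

**Corollary 4.3.** *Let $q=2$, $\ell=1$ and $\nu_1+\nu_2=1$, and let $h^2/\sqrt\alpha$ be sufficiently small. For all three schemes and every active set,*

$$
\rho(E)\le\frac13+\frac{ch^2}{\sqrt\alpha}\quad(M=Q,\ \omega=3/4),\qquad
\rho(E)\le\mu_*+\frac{ch^2}{\sqrt\alpha}\quad(M=M_*,\ \omega=1).
$$

*Proof.* By Theorem 4.2, it suffices to bound the $L$-Rayleigh quotient of $I-\omega ML$ on $\operatorname{range}K=\{w:P_0^TLw=0\}$.

*Lower bounds.* We have $\widetilde Qa\le16/9$ at all frequencies, by the proof of Theorem 3.2. At low frequencies, with $s=\xi+\eta\le1$,

$$
\Upsilon\le3s-2s^2+\tfrac38s^3\le\tfrac{11}8=\Upsilon(\tfrac12,\tfrac12).
$$

So (3.1) gives $\widetilde M_*a\le1+\mu_*$ at all frequencies. The two Rayleigh quotients are therefore at least $-1/3$ and $-\mu_*$, and the stencil assumption of Theorem 4.2 holds.

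*Upper bounds.* Note that

$$
\tfrac98\widetilde Qa-\Upsilon=s\big(\tfrac32-s+\tfrac12\xi\eta\big)\ge0.
$$

The upper bounds $1/3$ and $\mu_*$ both follow once we show that the sine coefficients $\hat w$ of $w\in\operatorname{range}K$ satisfy

$$
\sum a\,(\Upsilon-1)\,|\hat w|^2\ge0. \tag{4.6}
$$

By (3.1), all high modes contribute nonnegative terms. Group each low mode $(\xi,\eta)$, where $0<\xi,\eta<1/2$, with its aliases $(1-\xi,\eta)$, $(\xi,1-\eta)$ and $(1-\xi,1-\eta)$. Number these four modes $0,\dots,3$. For a mode $(\xi_i,\eta_i)$, put $s_i=\xi_i+\eta_i$ and $r_i=(1-\xi_i)(1-\eta_i)$. The constraint $P_0^TLw=0$ reads $\sum_i\pm r_is_i\hat w_i=0$ in each group.

Only groups with $\Upsilon_0<1$ need attention. By the Cauchy–Schwarz inequality, such a group contributes nonnegatively to (4.6) if $\Upsilon_i>1$ for $i=1,2,3$ and

$$
\sum_{i=1}^3\frac{r_i^2s_i}{\Upsilon_i-1}\le\frac{r_0^2s}{1-\Upsilon_0}. \tag{4.7}
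$$

Direct expansion gives

$$
\begin{aligned}
1-\Upsilon_0&=(1-2s)(1-s)-\tfrac32s\xi\eta,\\
\Upsilon_1-1&=\xi(1-2\xi)+\tfrac12\eta\,(1-\eta+2\xi+3\xi^2-3\xi\eta)\ge\xi(1-2\xi),\\
\Upsilon_3-1&=\tfrac12s(1-s)+\tfrac32(2-s)\xi\eta.
\end{aligned}
$$

The formula for $\Upsilon_2$ follows by symmetry. In particular, $\Upsilon_0<1$ forces $s<1/2$. Also,

$$
r_1^2s_1=\xi^2(1-\eta)^2(1-\xi+\eta)\le\xi^2(1-\xi)(1-\eta)^2(1+2\eta)\le\xi^2(1-\xi),
$$

and $r_3^2s_3=\xi^2\eta^2(2-s)$. So the left side of (4.7) is at most

$$
\frac{\xi(1-\xi)}{1-2\xi}+\frac{\eta(1-\eta)}{1-2\eta}+\frac23\xi\eta.
$$

Since $r_0\ge1-s$, the right side of (4.7) is at least $r_0(\xi+\eta)/(1-2s)$. Finally,

$$
\frac{r_0\xi}{1-2s}-\frac{\xi(1-\xi)}{1-2\xi}=\frac{\xi\eta(1-\xi)(1+2\xi)}{(1-2s)(1-2\xi)}\ge\xi\eta,
$$

and the same holds with $\xi$ and $\eta$ exchanged. Adding these two inequalities proves (4.7). ∎

## 5. Numerical illustration

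The values in this section come from evaluating the formulas; they are not measured solver rates. Table 1 compares Theorem 3.2 with the parameter choices of [10].

**Table 1.** Smoothing factors for the unconstrained system with $q=2$. BSR uses $M=Q$.

| $\alpha/h^4$ | CJR, optimal $\omega$ | BSR, $\omega=3/4$ | BSR, optimal $\omega$ | $\omega_{\rm opt}$ for BSR |
|---|---|---|---|---|
| $1$ | 0.584 | 0.332 | 0.314 | 0.771 |
| $10^{-1}$ | 0.487 | 0.323 | 0.222 | 0.862 |
| $10^{-2}$ | 0.290 | 0.285 | 0.070 | 0.975 |
| $10^{-3}$ | 0.122 | 0.256 | 0.0096 | 0.998 |

The last row shows that the advantage of CJR for small $\alpha$ is caused by the fixed BSR parameter.

For large $\alpha/h^4$, the gain comes from Section 3.4. Take $q=2$, $\alpha=10^{-6}$ and $h=1/256$, as in the experiments of [10]. Theorem 3.7 bounds the smoothing factor of the explicit scheme with $M_*$ by $0.163$ for every active set. This is about half of the bound $1/3$ for exact mass-based BSR, and it requires no Schur complement solve.

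## 6. Conclusions

In this paper, we first found the optimal damping parameter and smoothing factor of mass-based BSR for the unconstrained problem, for every $\alpha$, $h$ and coarsening ratio. We then showed that, for the stencils in Corollary 3.6, the worst one-sweep smoothing factor of BSR and collective relaxation over all active sets and meshes is exactly the scalar one. Finally, we obtained convergence bounds for Galerkin cycles that are uniform in the active set when $H^2/\sqrt\alpha$ is small.

The convergence bounds do not cover $\alpha\ll H^4$, rediscretized coarse operators, or BSR on more than two levels. The version of BSR with a fixed number of conjugate gradient steps, used in [10], also remains to be analyzed.

## Appendix A. Practical implementation of the collective and explicit schemes

We describe the finest-level solution of $B(w_f,w_g)=(r_f,r_g)$. The matrix $C=M^{-1}$ is never formed.

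For the collective scheme, introduce the control correction $w_u=Tw_g$, which vanishes on the active set. Block elimination gives

$$
(\alpha I+\mathfrak DM^2\mathfrak D)\,w_u=\mathfrak DM(r_g-Mr_f),\qquad w_f=M(r_f+w_u),\qquad w_g=M(r_g-w_f).
$$

The first system is posed on the inactive points. It is symmetric positive definite, with condition number at most

$$
\min\{\operatorname{cond}(M)^2,\ 1+\|M\|^2/\alpha\}.
$$

The symbols give $\operatorname{cond}(Q)\le9$ and $\operatorname{cond}(M_*)\le6$. In contrast, the BSR Schur complement $L+MT$ reduces to $L$ when $\mathfrak D=0$, and then has condition number of order $h^{-2}$.

The explicit scheme is obtained by setting $w_u=0$:

$$
w_f=Mr_f,\qquad w_g=M(r_g-w_f).
$$

Apart from the residual, a sweep costs two applications of a nine-point stencil.
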